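# Distributed Optimization over Anonymous $N$-Bit Directed Networks with $\Theta(D/\log(ND))$ Rounds per Bit of Accuracy and Certified Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rikos, Jiang, Charalambous and Johansson proved linear convergence, up to a quantization error, for gradient descent with quantized averaging on directed networks. Their guarantee spends at least order $n\kappa D$ communication rounds per bit of accuracy, where $n$ is the network size, $\kappa$ the condition number and $D$ the diameter. We show that the optimal cost with $N$-bit messages is $\Theta(D/\log(2ND))$, on every strongly connected digraph and for every $N\ge1$, when the dimension, the maximum out-degree and $\kappa\ge2$ are fixed. Our algorithm is deterministic, uses no node identifiers, and stops with a certified error. Its cost per bit grows at most logarithmically in $\kappa$. If stopping is not required, it needs no knowledge of the diameter. For scalar problems, a second algorithm removes $\kappa$ from the rate and applies to all differentiable convex costs. The lower bound covers all randomized algorithms.

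**Index Terms:** Distributed optimization, directed graphs, quantization, anonymous networks, stopping, lower bounds.

## I. Introduction

**Motivation.** In a sensor network, each link carries only a few bits per round, and a message may need $D$ rounds to reach its destination. The running time of an optimization method depends on both limits.

Rikos et al. [1] alternate a gradient step with a randomized quantized consensus on scalar states. Their Theorems 1–3 state that, for $\alpha\le 2n/(\mu+\sum_iL_i)$,
$$\|\hat x^{[k+1]}-x^*\|\le\Big(1-\frac{\alpha\mu}{n}\Big)\|\hat x^{[k]}-x^*\|+\mathcal O(\Delta).\tag{1}$$
Here $\Delta$ is the quantization level, $L_i$ are the local smoothness constants, and $\mu$ is the smallest strong convexity constant. With $\kappa=\sum_iL_i/(n\mu)$, inequality (1) needs order $n\kappa$ iterations to halve the error. Each iteration takes at least $D$ rounds.

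Their stopping test also requires every *local* gradient to be small. For the costs $(x\pm1)^2/2$ and a gradient tolerance below one, it never fires.

This leaves open what rate per round is possible, and whether it is compatible with reliable stopping.

**Main Contributions.** For $\ell\ge1$ put
$$\bar D=D+\frac{\ell+\log n}{N},\qquad \Gamma(\ell)=\frac{\bar D}{\log(1+N\bar D/\ell)}.\tag{2}$$

- In every fixed dimension, we give an algorithm that spends $\mathcal O(\Gamma(\log2\kappa))$ rounds per bit of accuracy, after a polynomial overhead independent of the accuracy. All nodes stop together with a certified solution. The same rate holds, without stopping, when nothing is known about the network (Theorem 1).
- In the scalar setting of [1], we obtain the cost $\mathcal O(\Gamma(\log2\bar n))$, where $\bar n\ge n$ is a known bound. Neither smoothness nor strong convexity is needed (Theorem 2).
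- We prove that every algorithm needs $\Omega(D/\log(2dND))$ rounds per bit, where $d$ is the maximum out-degree (Theorem 3). This determines the optimal order (Corollary 1).

In particular, even with one-bit messages, the error can be reduced by a power of $D$ in the time that one bit takes to cross the network.

**Paper Organization.** Section II reviews earlier work, and Sections III and IV describe the model. Section V develops the averaging protocol. Sections VI and VII contain the two optimization algorithms, and Section VIII the lower bound. Section IX gives an application, and Section X concludes.

## II. Related Works

Wu et al. [2] recently added momentum to the method of [1]. They obtain order $\sqrt\kappa$ consensus calls per bit, down to an error floor, and leave the number of rounds open. The ADMM variant [3] also has an error floor. Exact linear convergence with finitely many bits is known [4], including on digraphs [5], at rates that depend on $\kappa$ and on the mixing matrices. Deterministic finite-bit averaging on digraphs is treated in [6], which asks for a method that does not need the diameter. Theorem 1(b), applied to quadratic costs, provides one.

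The round lower bounds of [7], [8] concern high dimension and restricted classes of algorithms. The bandwidth-dependent bounds of [9] concern nonconvex stochastic problems. The bounds of [10], [11] count bits and ignore delay.

The closest precedent for our rate is the $\Theta(D\log_Dn)$ bound of Kuhn, Locher and Wattenhofer [12] for distributed selection on undirected graphs. We borrow their idea of pipelining many test points. Tradeoffs between rounds and communication for low-dimensional linear programs were obtained through nested instances in [13]. Pointer chasing was used for network lower bounds in [14].

We also use several other known ideas. Our marking argument adapts the fixing of likely pointers in [15], [16] to network delays and arbitrarily long horizons. Our scalar algorithm extends the two-node bisection of Tsitsiklis and Luo [10], which shrinks either the position range or the derivative range. Algorithm 4 combines the center-of-gravity method with gradient tracking [17]. For exact computation in anonymous bidirectional networks, see [18].

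**Table I.** Guarantees for fixed dimension and bounded out-degree.

| Work | Network | Messages | Rounds per bit of accuracy |
|---|---|---|---|
| [1] | directed | quantized | $\mathcal O(n\kappa)$ consensus calls, each $\ge D$ rounds |
| [2] | directed | quantized | $\mathcal O(\sqrt\kappa)$ such calls, down to a floor |
| [8] | undirected | real | $\mathcal O(\sqrt\kappa D)$ |
| Theorem 1 | directed | $N$ bits | $\mathcal O(\Gamma(\log2\kappa))$ |
| Theorem 2 (scalar) | directed | $N$ bits | $\mathcal O(\Gamma(\log2\bar n))$ |
| Theorem 3 | directed | $N$ bits | $\Omega(D/\log(2ND))$ |

## III. Notation and Background

**Mathematical Notation and Symbols.** We write $\log$ for the binary logarithm, $\|\cdot\|$ for the Euclidean norm and $\mathbb B(c,r)$ for a closed ball. Floors and inequalities act componentwise on vectors.

**Graph-Theoretic Notions.** The digraph $\mathcal G$ has $n\ge2$ nodes, diameter $D$ and maximum out-degree $d$. Hence $n\le(d+1)^D$. A link carries messages from its *tail* to its *head*. The length of a shortest path from $u$ to $v$ is $\operatorname{dist}(u,v)$.

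**Max-Consensus.** Suppose that all nodes know a bound $D'\ge D$. They can find the largest of their $N$-bit strings in $D'$ rounds, by forwarding the largest string seen so far. For one bit, we call this a *flood*. Longer strings of a common length are compared piece by piece, and a node withdraws when its piece loses. The maximum $j$ of nonnegative integers is found with $j+1$ floods.

## IV. Problem Formulation

### A. Optimization Problems

Node $v_i$ holds $f_i:\mathbb R^p\to\mathbb R$, and $x^*$ minimizes $F=\sum_if_i$. Rounds are synchronous and all nodes start together. In each round, a node sends at most $N$ bits on each outgoing link. It can tell its own links apart, but it has no identifier. Local computation is exact and is not charged.

All nodes must stop in the same round with the same point $x$. We consider two requirements:

**P1:** $\|x-x^*\|\le\varepsilon$.

**P2:** $F(x)-F(x^*)\le\varepsilon$.

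### B. Assumptions

**Assumption 1.** $\mathcal G$ is strongly connected.

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex and has an $L_i$-Lipschitz gradient. Moreover,
$$\tfrac1n\textstyle\sum_iL_i\le L,\qquad\|x^*\|\le R,\qquad\|\nabla f_i(0)\|\le L_iR.$$
Node $v_i$ knows $\mu$, $L$, $R$ and $L_i$. We put $\kappa=L/\mu$.

**Assumption 3.** All nodes know a common bound $D'\ge D$.

Every instance considered in [1] satisfies the inequalities of Assumption 2 for some $R$. Under Assumption 3, valid common constants can be computed once, by max-consensus on the binary exponents of the local values $L_i$, $1/\mu_i$ and $1+\|\nabla f_i(0)\|/\mu_i$. Here $\mu_i$ is the strong convexity constant of $f_i$.

## V. Deterministic Averaging with $N$-Bit Messages

Anonymous nodes cannot always elect a leader. We therefore average over a forest that may have several roots. If all roots obtain the same answer, it is valid for the whole network. If they do not, their disagreement is used to reduce the number of roots.

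In this section $\ell\ge1$ is a common parameter. Node $v_i$ has an integer weight $\nu_i\ge1$, and $\nu=\sum_i\nu_i\le2n$.

### A. Forest Construction

> **Algorithm 1: Forest Construction**
>
> **Input:** A nonempty set $\mathcal R$ of roots. Each node knows whether it belongs to $\mathcal R$.
>
> 1. Roots take the empty name. Repeat $D'+1$ times: every named node sends on its $j$-th outgoing link the *label* of that link, which is the node's name followed by $j$. An unnamed node that receives labels adopts the largest as its name, and calls a link that delivered it its *feed*.
> 2. Roots take level $0$. For $j=1,\dots,D'$, call a link *open* if its tail has no level and its head has level $j-1$. While an open link exists:
>    - Find the largest label of an open link by max-consensus.
>    - If some non-open links have this label, make their heads the new set $\mathcal R$ and restart at Step 1.
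>    - Otherwise, the tail of each link with this label takes level $j$ and takes the head as its parent.
> 3. Each node computes the total weight $n_i$ of its subtree, reports it to its parent, and sets $e_i=\lceil\log n_i\rceil$.
>
> **Output:** The forest and three common numbers: $\bar e=\max_ie_i$; the maximum $h$ of all levels, all name lengths and $\lceil(\bar e+\ell)/N\rceil$; and $M=\lceil\sqrt{Nh/\ell}\,\rceil$.

Tails report whether they have a level, so heads know which links are open. The conditions in Step 2 are then tested by floods.

**Lemma 1.** Each attempt of Algorithm 1 takes $\mathcal O((n+D')D'^2\log n)$ rounds. It either produces a spanning forest or restarts with a nonempty root set of smaller size. In the first case,
$$h\le3\bar D,\qquad Nh\le M^2\ell\le4Nh,\qquad\frac{h}{\log(M+1)}\le6\,\Gamma(\ell).\tag{3}$$

*Proof.* A label lists the link numbers of a walk that starts at a root. The root and the list determine the walk, so at most $|\mathcal R|$ links share a label. At a restart, at least one of these links is open and at least one is not. The new root set therefore has between $1$ and $|\mathcal R|-1$ members.

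If there is no restart, induction on $j$ shows that a node's level is its distance to $\mathcal R$. The length of its name is its distance from $\mathcal R$. Both are at most $D$.

The nodes can first compute $\omega=\lceil\log(d+1)\rceil$. Labels then fit in $(D'+1)\omega$ bits, and subtree weights in $D'\omega+2$ bits. Each pass in Step 2 that does not restart attaches a node or increases $j$. This gives the time bound.

Since $\bar e\le\log n+2$, we have $h\le\bar D+2\le3\bar D$. The second claim in (3) follows from $Nh\ge\ell$. The third holds because $(M+1)^2\ge1+Nh/\ell$ and $x\mapsto x/\log(1+Nx/\ell)$ is increasing. ∎

### B. Pipelined Averaging

> **Algorithm 2: Pipelined Quantized Averaging**
>
> **Input:** A range $B$, a word length $\Lambda$, and vectors $z_i\in\mathbb R^J$ with $\|z_i\|_\infty<\nu_iB/2$.
>
> **Initialization:** $\Delta=B2^{-\Lambda}$. Roots set $m_i=n_i$, and other nodes set $m_i=2^{e_i}$.
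>
> 1. Define
> $$s_i=\Big\lfloor\frac{z_i+\nu_iB/2}{\Delta}\Big\rfloor,\qquad S_i=s_i+\sum_{j\text{ child of }i}m_jq_j,\qquad q_i=\Big\lfloor\frac{S_i}{m_i}\Big\rfloor.$$
> 2. Each non-root sends a stream to its parent. It consists of $e_i$ zeros followed by the $J$ entries of $q_i$, as $\Lambda$-bit words with the least significant bit first. It is padded to length $\bar e+J\Lambda$. A node of level $j$ sends the $k$-th $N$-bit piece in round $h-j+k$.
> 3. The roots send out their vectors $q_i$. Every other node relays each piece from its feed one round after it arrives.
>
> **Output:** $\hat z=\Delta q-B/2$, where $q$ is the root vector that the node holds, and the remainder
> $$\rho_i=z_i+\nu_iB/2-\Delta s_i+\Delta(S_i-m_iq_i).$$

Larger subtrees use coarser quantization levels, so the word length need not grow with $n$. We call an execution *unanimous* if all roots obtain the same $q$.

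**Lemma 2.** Algorithm 2 can be executed in exactly $3h+2\lceil J\Lambda/N\rceil$ rounds. If it is unanimous, then
$$\sum_iz_i=\nu\hat z+\sum_i\rho_i,\qquad0\le\rho_i<m_i\Delta,\qquad\Big\|\hat z-\frac1\nu\sum_iz_i\Big\|_\infty\le2(h+1)\Delta.\tag{4}$$

*Proof.* Induction from the leaves gives $0\le S_i<n_i2^\Lambda$. Thus every entry of $q_i$ fits in $\Lambda$ bits.

For a non-root, bit $b$ of word $k$ of $q_i$ has position $e_i+k\Lambda+b$ in the stream, counting from zero. It depends only on the corresponding entry of $S_i$ modulo $2^{e_i+b+1}$. Hence it uses only bits $b'\le e_i+b-e_j$ of word $k$ of a child $j$. These have positions at most $e_i+k\Lambda+b$ in the child's stream.

Children run one round ahead of their parent, so every needed bit arrives in time. Steps 2 and 3 take at most $h+\lceil(\bar e+J\Lambda)/N\rceil$ and $h+\lceil J\Lambda/N\rceil$ rounds. Since $\bar e\le Nh$, the stated time suffices.

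For a non-root, the term $m_iq_i$ cancels in $\sum_i\rho_i$ against its occurrence at the parent. The roots contribute $\nu q$ in total. This proves the identity. The bound on $\rho_i$ follows from the two floors. Finally, each node lies in at most $h+1$ subtrees, so $\sum_im_i\le2\sum_in_i\le2(h+1)\nu$. ∎

### C. Verification and Stopping

Both optimization methods consist of *phases* that communicate only through Algorithm 2. Their state has private variables and common variables, one of which is an error certificate $E$. The common variables and the parameters of each call are determined by earlier common variables and earlier outputs $\hat z$. The nodes know a bound $P$ on the duration of a phase, which may depend on $h$.

> **Algorithm 3: Verified Execution**
>
> **Initialization:** Run Algorithm 1 with every node as a root.
>
> **Iteration:**
> 1. Save the state and run a *block* of $D'$ phases, allotting exactly $D'P$ rounds. A node that has finished, or cannot execute a step, sends zeros. Each node concatenates its results $q$ into a *record*, padded to $ND'P$ bits.
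> 2. Send the record to all out-neighbors. Use a flood to learn whether any node has seen a record different from its own.
> 3. If none has, accept the block, and stop if $E\le\varepsilon$.
> 4. Otherwise, restore the saved state. Keep only the roots whose record is largest among the roots, and run Algorithm 1.

**Lemma 3.** Suppose the initial state has certificate $E_0>\varepsilon$ and satisfies an invariant that does not refer to the forest. Suppose that, from any state satisfying the invariant and as long as its calls are unanimous, a phase

- supplies admissible inputs to Algorithm 2,
- lasts at most $P$ rounds,
- preserves the invariant and divides $E$ by some $\gamma>1$.

If $P\le P^*$ and $P\le G\log\gamma$ for every forest, then all nodes stop together, with the invariant and $E\le\varepsilon$, within
$$3G\log(E_0/\varepsilon)+\mathcal O\big(nD'^2((n+D')\log n+P^*)\big)\quad\text{rounds}.$$

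*Proof.* If all calls in a block are unanimous, the records agree and the block is accepted.

Otherwise, consider the first call that is not unanimous. Up to that call, all nodes follow the same schedule. Two roots therefore write different words at the same position of their records. By strong connectivity, some link joins two nodes with different records. The block is rejected, and Step 4 removes at least one root.

The number of roots never increases. Hence there are fewer than $n$ rejected blocks and at most $n$ attempts of Algorithm 1 in total. A rejected block costs $\mathcal O(D'^2P^*)$ rounds, including the max-consensus on records.

An accepted block costs at most $3D'P$ rounds and divides $E$ by $\gamma^{D'}$. All accepted blocks except the last thus cost at most $3G\log(E_0/\varepsilon)$ rounds together. ∎

## VI. Distributed Optimization with Batched Cuts and Event-Triggered Zooming

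### A. Optimization Algorithm

Take $\nu_i=\lceil L_i/L\rceil$, so that $n\le\nu\le2n$. Then $f=F/\nu$ is $L$-smooth and $\mu_0$-strongly convex, with $\mu_0=\mu/2$. Put $\kappa_0=2\kappa$ and $\ell=\log\kappa_0$. The test points come from the following geometric fact.

**Lemma 4.** There is an absolute constant $c_1\in(0,1]$ with this property. Put $\sigma=c_1\log(M+1)/(p\log2p)$. Every convex body $\mathcal K\subset\mathbb R^p$ contains a set $Y$ of at most $M$ points such that any convex subset of $\mathcal K$ whose interior avoids $Y$ has volume at most $2^{-\sigma}\operatorname{vol}\mathcal K$.

*Proof.* A half-space whose boundary contains the centroid of $\mathcal K$ holds at most a fraction $1-1/e<2^{-1/2}$ of its volume [19]. By separation, the centroid alone gives the exponent $1/2$.

Every convex body contains an open ellipsoid with at least a fraction $p^{-p}$ of its volume [20]. Ellipsoids have VC dimension $\mathcal O(p^2)$. By the $\epsilon$-net theorem [21], some $\mathcal O(p^2\delta^{-1}\log(2/\delta))$ points meet every open ellipsoid in $\mathcal K$ of relative volume at least $\delta$.

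Taking $\delta=p^{-p}2^{-s}$ shows that $(2p)^{c_0p}4^s$ points give the exponent $s\ge1/2$, for an absolute $c_0$. With $M$ points we thus obtain $\frac12\max\{1,\log M-c_0p\log2p\}$. This is at least $\sigma$ when $c_1$ is small. ∎

All nodes select $Y$ by the same rule. For $p=1$, equally spaced points suffice.

> **Algorithm 4: Batched Cuts with Zooming** (one phase of Algorithm 3)
>
> **State:** A common center $c$, a common radius $E=r$, and private vectors $g_i$. Initially $c=0$, $r=R$ and $g_i=\nabla f_i(0)$.
>
> **Parameters:** $Q=\kappa_0M$, $\;r'=r/Q$, $\;B=10\kappa_0Lr$, $\;\Lambda=14+\lceil\log(pQ^7)\rceil$.
>
> 1. Set $\mathcal K=\mathbb B(c,2r)$.
> 2. Choose $Y\subset\mathcal K$ by Lemma 4. In one call of Algorithm 2, average
> $$z_i(y)=g_i+\nabla f_i(y)-\nabla f_i(c),\qquad y\in Y.$$
> 3. If $\|\hat z(y)\|>\mu_0r'/4$ for all $y\in Y$, intersect $\mathcal K$ with all the half-spaces $\{x:\langle\hat z(y),x-y\rangle\le0\}$ and return to Step 2.
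> 4. Otherwise, take the first $y$ with $\|\hat z(y)\|\le\mu_0r'/4$. Average the vectors $z_i(y)$ again, with word length $\Lambda+\bar e$. Set $g_i=\nu_i\hat z+\rho_i$, $\;c=y$ and $r=r'$.

While the first gradient crosses the network, the links have room for many more. Step 2 uses this room to test up to $M$ points in $\mathcal O(h)$ rounds for fixed $p$. The zoom in Step 4 is triggered by the global gradient. The vectors $g_i$ cancel the large local gradients, so the quantizers do not saturate as $r\to0$.

### B. Convergence of Algorithm 4

**Theorem 1.** Let Assumptions 1 and 2 hold, let $N\ge1$, and put $\ell=\log2\kappa$. There is $C_p=\mathcal O(p^3\log^22p)$ such that the following hold.

(a) Under Assumption 3, Algorithms 3 and 4 solve **P1** for every $\varepsilon\in(0,R)$ within
$$T_0+C_p\,\Gamma(\ell)\log\frac R\varepsilon\tag{5}$$
rounds, where $T_0=\mathcal O\big(nD'^2((n+D')\log n+C_p\ell\bar D)\big)$.

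(b) Without Assumption 3, a deterministic algorithm keeps at every node an estimate $x_i^{[t]}$ with
$$\|x_i^{[t]}-x^*\|\le R\,2^{-t/(8C_p\Gamma(\ell))}$$
for all rounds $t\ge t_0$, where $t_0$ is polynomial in $n$, $p$ and $\ell$.

*Proof.* We apply Lemma 3 with the invariant
$$\|c-x^*\|\le r,\qquad\sum_ig_i=\nabla F(c),\qquad\|g_i\|_\infty\le\nu_iLr.\tag{6}$$
It holds initially by Assumption 2. Consider a phase whose calls so far are unanimous.

*Accuracy.* Let $\|y-c\|\le4\kappa_0r$. Then $\|z_i(y)\|_\infty\le\nu_iLr(1+4\kappa_0)<\nu_iB/2$, so the inputs are admissible. Also $\sum_iz_i(y)=\nu\nabla f(y)$. By (3), $h+1\le2Q^2$. Hence (4) gives
$$\|\hat z(y)-\nabla f(y)\|\le4\sqrt p\,Q^2B2^{-\Lambda}\le\eta:=\frac{\mu_0r'}{256\kappa_0^2}.\tag{7}$$

*Zoom.* In Step 4 we have $\|\nabla f(y)\|\le\mu_0r'/2$, and so $\|y-x^*\|\le r'$. By (4), the new vectors $g_i$ sum to $\nabla F(y)$. Since $m_i\le2^{\bar e}$, the longer words give $\|\rho_i\|_\infty\le B2^{-\Lambda}\le\eta$. Therefore
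$$\|g_i\|_\infty\le\nu_i(\mu_0r'/2+2\eta)\le\nu_iLr',$$
and (6) is preserved.

*Cuts.* Suppose that Step 3 cuts at $y$, and put $u=\|y-x^*\|$. By (7), $\|\nabla f(y)\|\ge\mu_0r'/8$, so $u\ge r'/(8\kappa_0)$. It follows that $\eta\le\mu_0u/2$ and $\|\hat z(y)\|\le2Lu$.

Let $\varrho=r'/(32\kappa_0^2)$, so that $2L\varrho\le\mu_0u/2$. For $x\in\mathbb B(x^*,\varrho)$, strong convexity gives
$$\langle\hat z(y),y-x\rangle\ge\mu_0u^2-\eta u-2Lu\varrho\ge0.$$
Thus $\mathcal K$ always contains $\mathbb B(x^*,\varrho)$.

After Step 3, the interior of $\mathcal K$ avoids $Y$. By Lemma 4, the number of batches of cuts is at most
$$\frac{p\log(2r/\varrho)}{\sigma}=\frac{p\log(64\kappa_0^2Q)}{\sigma}\le\frac{9p\log Q}{\sigma}.$$
As $\sigma\le\log Q$, a phase makes at most $11p\log Q/\sigma$ calls.

*Time.* We have $\Lambda=\mathcal O(M\ell\log2p)$. By (3) and $\bar e\le Nh$, each call averages $\mathcal O(Nh\,p\log2p)$ bits. By Lemma 2, it takes $\mathcal O(h\,p\log2p)$ rounds. We may therefore take
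$$P=\mathcal O\Big(p^3\log^2(2p)\,\frac{h\log Q}{\log(M+1)}\Big).$$
By (3), $P\le\frac13C_p\Gamma(\ell)\log Q$ for a suitable $C_p$. Since $\log Q\le2\ell\log(M+1)$, we also have $P=\mathcal O(C_p\ell\bar D)$. Lemma 3 with $\gamma=Q$ proves (a).

*Unknown diameter.* During rounds $2^j,\dots,2^{j+1}-1$, run the algorithm afresh with $D'=\lceil2^{j/4}\rceil$ and no stopping. During the next such epoch, use its last accepted center as the estimate.

We have $T_0\le D'^3\operatorname{poly}(n,p,\ell)$. Hence $D'\ge D$ and $T_0\le2^{j-1}$ once $2^j$ exceeds a polynomial in $n$, $p$ and $\ell$. By (a), the resulting error is then at most $R\,2^{-2^{j-1}/(C_p\Gamma(\ell))}$. The estimate is used only in rounds $t<2^{j+2}$, which proves (b). ∎

**Remark 1 (Stopping needs some network knowledge).** Part (b) cannot include stopping, by a standard indistinguishability argument. Suppose an algorithm stops after $T$ rounds on a directed ring where all costs are $\mu x^2/2$. On a much longer ring, give one half of the nodes the cost $\mu(x-R)^2/2$. A node more than $T$ links from that half stops with the same output as before, although $x^*$ has moved to $R/2$.

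**Remark 2 (Large dimension).** When $p$ is large, the cuts can be replaced by Nesterov's method started at $c$. With gradient errors at most $\eta$ and $\vartheta=(1-\kappa_0^{-1/2})^{1/2}$, its iterates satisfy [22, Proposition 4]
$$\|x_k-x^*\|\le\sqrt{2\kappa_0}\,\vartheta^kr+4\sqrt{\kappa_0}\,\eta/\mu_0.$$
Its query points $y_k$, $k\ge1$, are then within $3\kappa_0\vartheta^{k-1}r+3r'/(64\kappa_0)$ of $x^*$. So (7) applies, and the zoom is triggered after $\mathcal O(\sqrt\kappa\log Q)$ calls. This gives the usual accelerated cost, $\mathcal O\big(\sqrt\kappa\,(D+p\log(2pn\kappa ND)/N)\big)$ rounds per bit, with no error floor.

## VII. Scalar Problems: Removing the Condition Number

### A. Optimization Algorithm with Saturation

In one dimension, saturation can be made harmless, because clipping preserves monotonicity. We replace Assumption 2 by the following.

**Assumption 4.** We have $p=1$, each $f_i$ is convex and differentiable, and $F$ has a minimizer $x^*\in[-R,R]$. Also $|f_i'|\le W_0$ on $[-R,R]$. The nodes know $R$, $W_0$ and a bound $\bar n\ge n$.

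Under Assumption 3, the nodes can always compute such a bound, namely $\bar n=2^{D'\lceil\log(d+1)\rceil}$. We take $\nu_i=1$ and $\ell=\log2\bar n$.

> **Algorithm 5: Zooming in Position or Derivative** (one phase of Algorithm 3)
>
> **State:** A common interval $I$, a common width $W$, and private offsets $b_i$. Initially $I=[-R,R]$, $W=W_0$ and $b_i=0$. The certificate is $E=\bar n\sqrt{2RW_0|I|W}$.
>
> **Parameters:** $W'=W/(M+1)$, $\;\delta=W'/(4\bar n)$, $\;B=5W$, $\;\Lambda=\lceil\log(40\bar n^2(M+1))\rceil$.
>
> 1. Let $Y$ be the $M$ points that divide $I$ into $M+1$ equal parts. Let $z_i(y)$ be $f_i'(y)-b_i$ clipped to $[-2W,2W]$. Average these values in one call of Algorithm 2.
> 2. If $|\hat z(y)|>\delta$ for all $y\in Y$, keep the part of $I$ that lies to the right of all points with $\hat z<0$ and to the left of all points with $\hat z>0$.
> 3. Otherwise, take the first $y$ with $|\hat z(y)|\le\delta$ and store it as $y^\circ$. Add $z_i(y)-\hat z(y)-\rho_i(y)$ to $b_i$, and set $W=W'$.
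>
> **Estimate:** The midpoint of $I$ if $|I|/(2R)\le W/W_0$, and $y^\circ$ otherwise.

### B. Convergence of Algorithm 5

**Theorem 2.** Under Assumptions 1, 3 and 4, Algorithms 3 and 5 solve **P2** for every $\varepsilon\in(0,2\bar nRW_0)$ within
$$T_0+C\,\Gamma(\log2\bar n)\log\frac{2\bar nRW_0}{\varepsilon}$$
rounds. Here $C$ is an absolute constant and $T_0=\mathcal O\big(nD'^2((n+D')\log n+\bar D)\big)$.

*Proof.* We use the invariant
$$x^*\in I,\qquad\sum_ib_i=0,\qquad|f_i'(x^*)-b_i|\le W.$$
It implies that no clipping occurs at $x^*$. Hence $Z=\sum_iz_i$ is nondecreasing and $Z(x^*)=0$. In a unanimous call, (4) gives $0\le\rho_i<2\bar n\Delta\le\delta$ and $\hat z\le Z/n<\hat z+\delta$.

In Step 2, each $Z(y)$ is nonzero and has the sign of $\hat z(y)$. The retained part therefore contains $x^*$.

In Step 3, $|Z(y)|\le2n\delta\le W'/2$. The differences $z_i(y)-z_i(x^*)$ are all nonnegative or all nonpositive, and they sum to $Z(y)$. So each has magnitude at most $W'/2$. By (4), the new offsets $b_i'$ sum to zero, and
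$$|f_i'(x^*)-b_i'|=|z_i(x^*)-z_i(y)+\hat z(y)+\rho_i(y)|\le W'/2+2\delta\le W'.$$
The invariant is preserved. Moreover, $|z_i(y)|<2W$, so no clipping occurs at $y$. Hence $|F'(y^\circ)|=|Z(y)|\le W'$.

The objective gap is thus at most $2RW$ at $y^\circ$, and at most $\bar nW_0|I|$ at the midpoint. The point $y^\circ$ exists whenever $W<W_0$. The gap at the estimate is consequently at most
$$2\bar nRW_0\min\{|I|/(2R),\,W/W_0\}\le E.$$

Each phase divides $E$ by $\sqrt{M+1}$. It takes $\mathcal O(h)$ rounds, because $M\Lambda=\mathcal O(M^2\ell)=\mathcal O(Nh)$. Lemma 3 and (3) complete the proof. ∎

Under Assumption 2 with $p=1$, we may take $W_0=2\bar nLR$, and a gap of $\mu\varepsilon^2$ solves **P1**. This takes
$$T_0+\mathcal O\big(\Gamma(\log2\bar n)\log(\bar n\kappa R/\varepsilon)\big)\tag{8}$$
rounds. The condition number now affects only an additive term.

## VIII. Optimality of the Convergence Rate

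The next theorem allows identifiers, knowledge of the graph, shared randomness and arbitrary local computation. The worst case is taken over all instances allowed by Assumption 2, where, as in [1], the constants $L_i$ may differ between nodes.

**Theorem 3.** Fix a strongly connected digraph, $p\ge1$, $N\ge1$ and $\kappa\ge2$. Suppose that, on every instance satisfying Assumption 2, an algorithm leaves all nodes within distance $\varepsilon$ of $x^*$ after $T$ rounds with probability at least $1/2$. Then
$$T\ge\frac D4\left(\frac{\log(R/\varepsilon)}{17+p^{-1}\log(dND)}-2\right).$$

*Proof.* The proof is given in Appendix A. ∎

**Corollary 1.** Let $\kappa\ge2$. For all sufficiently small $\varepsilon$, the optimal worst-case number of rounds for **P1** is
$$\Theta\Big(\frac{D}{\log(2ND)}\log\frac R\varepsilon\Big)$$
in each of the following cases:

(i) on every strongly connected digraph and for every $N\ge1$, with constants depending only on $p$, $\kappa$ and $d$;

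(ii) for $p=1$, with absolute constants, whenever $d\le ND$ and the nodes know a bound $\bar n\ge n$ with $\log2\bar n\le\sqrt{ND}$.

*Proof.* Theorem 3 gives both lower bounds. In case (i), $\log n\le D\log(d+1)$, so $\bar D=\mathcal O(D)$ and (5) applies. In case (ii), $\bar D\le3D$ and $N\bar D/\ell\ge\sqrt{ND}$, so (8) applies. ∎

## IX. Application: Target Localization on a Sensor Grid

Place $n=k^2$ sensors on a $k\times k$ torus. Each sends 3-bit messages to its right and upper neighbors, so $d=2$ and $D=2(k-1)$. Each sensor holds a loss for the position of a target.

For smooth, strongly convex losses with fixed $\kappa\ge2$, the guarantee (1) amounts to at least order $n^{3/2}$ rounds per bit of accuracy. Theorem 1 needs $\mathcal O(\sqrt n/\log n)$, also for a target in the plane or in space. By Corollary 1, this is optimal over that class of losses.

For a scalar position and $\bar n$ polynomial in $n$, Theorem 2 gives the same cost for the objective gap. It also covers robust losses such as the Huber loss, which are not strongly convex.

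## X. Conclusions and Future Directions

We determined the order of the best linear rate per round for low-dimensional optimization over $N$-bit digraphs of bounded out-degree. The rate is attained deterministically by anonymous nodes, and a bound on the diameter is needed only for stopping.

Our bounds do not settle the dependence on a growing dimension or on very large degrees. We also did not optimize the overhead $T_0$, or the local computation needed to choose test points when $p\ge2$.

## Appendix A: Proof of Theorem 3

The notation in this appendix is local to it. Put $M=192dND$, and choose nodes $u_0,u_1$ with $\operatorname{dist}(u_0,u_1)=D$.

Consider the complete $M$-ary tree of depth $K\ge1$. Every internal vertex $w$ has an independent uniform pointer $\pi(w)\in\{1,\dots,M\}$. A vertex of depth $j$ is *owned* by $u_{j\bmod2}$. Each owner's input is the *table* of its pointers, and the other nodes have no input. Following the pointers from the root gives a path $w_0,\dots,w_K$.

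**Lemma 5.** If both owners output $w_K$ after $T$ rounds with probability at least $1/2$, then $T\ge D(K-1)/4$.

*Proof.* By averaging, we may fix the algorithm's random choices.

*Marking.* For each owner $u$, we maintain a set $\mathcal A_u$ of candidate tables, initially all tables. After $u$ transmits in a round, we discard the tables that would have produced different messages, given the messages that $u$ received earlier.

We then repeat the following step while it applies. Suppose an unmarked vertex $w$ of $u$ has $\pi(w)=z$ on a fraction $q>8/M$ of $\mathcal A_u$. Take the first such pair $(w,z)$ and reveal whether $\pi(w)=z$. Restrict $\mathcal A_u$ accordingly, and *mark* $w$ if the answer is yes.

Each step marks a vertex or shrinks $\mathcal A_u$, so the process ends. Afterwards, every unmarked pointer takes each value on at most a fraction $8/M$ of $\mathcal A_u$.

The *history* of a pair $(v,t)$ consists of the messages that $v$ sends in round $t$ and the answers revealed for $v$ in that round. Call a finite set of pairs *closed* if, with any $(v,t)$ for $t>1$, it contains $(v',t-1)$ for $v'=v$ and for all in-neighbors $v'$ of $v$.

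Given the histories of a closed set, the two tables are independent. Each is uniform on its candidate set after its owner's last round in the set. This follows by adding pairs in order of time, since each new history restricts at most the table of its own node.

*Number of marks.* Let $u$ own $U$ unmarked and $V$ marked vertices, and put
$$\Psi=U\ln M-\ln|\mathcal A_u|+V.$$
Initially $\Psi=0$. Marked pointers are constant on $\mathcal A_u$, so $\Psi\ge V$.

The messages of one round increase $\Psi$, in expectation, by their conditional entropy. This is at most $d(N+1)\ln2\le2dN$.

An answer yes changes $\Psi$ by $1-\ln(qM)<-1$. An answer no changes it by $\ln\frac1{1-q}$. Since $(1-q)\ln\frac1{1-q}\le q$, a question does not increase $\Psi$ in expectation. The expected number of marks of both owners is therefore at most $4dNT$.

*Premature marks.* Suppose $u$ marks $w$ in round $t$. Call $w$ *timely* if every proper ancestor $w'$, with owner $u'$, was marked by round $t-\operatorname{dist}(u',u)$. Otherwise call $w$ *premature*.

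Consider the event that $w$ is marked in round $t$ and that $w'$ is its highest ancestor violating this condition. This event is determined by the histories of the closed set
$$\{(v,s):1\le s\le t-\operatorname{dist}(v,u)\}.$$
Given these histories, $\pi(w')$ points toward $w$ with probability at most $8/M$.

Let $X$ be the number of premature vertices on the path. Summing over $w$, $t$ and $w'$ gives
$$\mathbb E X\le\frac8M\cdot4dNT=\frac{T}{6D}.$$
Hence $X\le T/D$ with probability at least $5/6$.

*Unmarked vertices.* Condition on all histories through round $T$ and on the table of $u_0$. This fixes the output of $u_0$. If that leaf has an unmarked ancestor owned by $u_1$, it is correct with probability at most $8/M$. The same holds with the owners exchanged. So the probability that both succeed while some internal path vertex is unmarked is at most $16/M\le1/12$.

*Conclusion.* Since $1/2>1/6+1/12$, there is an input on which $w_0,\dots,w_{K-1}$ are all marked and $X\le T/D$. Let $t_j$ be the round in which $w_j$ is marked.

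If $j$ is even and both $w_j$ and $w_{j+1}$ are timely, then $t_j=\max_{i\le j}t_i$ and $t_{j+1}\ge t_j+D$. There are at least $\lfloor K/2\rfloor-X$ such pairs. Therefore
$$T\ge D(\lfloor K/2\rfloor-X)\ge D(K-1)/2-T.\qquad∎$$

We now encode the tables in cost functions.

*Nested balls.* Put $\theta=1/144$, $\lambda=\theta M^{-1/p}/3$ and $r_j=R\lambda^j$. By a volume comparison, $\mathbb B(0,\theta)$ contains points $\xi_1,\dots,\xi_M$ at mutual distance at least $\theta M^{-1/p}=3\lambda$.

Give the root the center $0$. If $w$ has depth $j$ and center $c_w$, give its $z$-th child the center $c_w+r_j\xi_z$. Associate with $w$ the ball $\mathbb B(c_w,r_j)$. The balls of its children are pairwise disjoint and lie in the interior of $\mathbb B(c_w,r_j/2)$. Consequently, the shells $\{r_j/2\le\|x-c_w\|\le r_j\}$ of all vertices are pairwise disjoint.

*Perturbations.* Let $\chi$ be the $C^1$ function that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$, with $\chi''=-16$ on $(\frac12,\frac34)$ and $\chi''=16$ on $(\frac34,1)$. Then $|\chi'|\le4$.

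Put $a=n(L-\mu)/4$ and $A=n\mu+2a$. Since $\kappa\ge2$, we have $A\le6a$. For an internal vertex $w$ of depth $j$, define
$$\psi_w(x)=-A\,r_j\,\langle\xi_{\pi(w)},x-c_w\rangle\,\chi(\|x-c_w\|/r_j).$$
The last factor has gradient norm at most $4/r_j$ and, almost everywhere, Hessian norm at most $16/r_j^2$. Thus the Hessian of $\psi_w$ vanishes off the shell of $w$, and on the shell its norm is at most $24A\theta\le a$ almost everywhere. The shells are disjoint, so any sum of distinct $\psi_w$ has an $a$-Lipschitz gradient.

*The instance.* Give each owner $u$ the cost
$$f_u(x)=\frac{\mu+a}{2}\|x\|^2+\sum_{w\text{ owned by }u}\psi_w(x),$$
and give every other node the cost $\frac\mu2\|x\|^2$.

All costs are $\mu$-strongly convex. We may take $L_i=\mu+2a$ for the owners and $L_i=\mu$ otherwise, and these constants average to $L$. The gradients of the perturbations vanish on $\|x\|=R$, so $\|\nabla f_u(0)\|\le aR$.

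At $c_{w_K}$, only the perturbations on the path contribute, and each is affine there. Hence
$$\nabla F(c_{w_K})=A\,c_{w_K}-A\sum_{j<K}r_j\xi_{\pi(w_j)}=0.$$
Thus $x^*=c_{w_K}\in\mathbb B(0,R)$, and Assumption 2 holds.

Take $K=\lfloor\log(R/\varepsilon)/\log(1/\lambda)\rfloor$. If $K<1$, the theorem is trivial. Otherwise $\varepsilon\le r_K$. The balls of the leaves are disjoint, so any point within $\varepsilon$ of $x^*$ identifies $w_K$. Lemma 5 gives $T\ge D(K-1)/4$. Finally,
$$\log(1/\lambda)=\log432+p^{-1}\log(192dND)\le17+p^{-1}\log(dND),$$
which proves the theorem. ∎
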